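\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{^{\top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Spectral Certificates within a Factor of Two\\
for Determinantal MAP Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

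\begin{document}
\maketitle

\begin{abstract}
The MAP problem for a size-constrained determinantal point process (DPP) asks
for the largest $k\times k$ principal minor of a positive semidefinite kernel
$L$. The amount by which a subset's log-determinant falls below the classical
eigenvalue bound certifies its quality. Xu showed that the best such
certificate is at most the min-entropy of the projection DPP of the leading
eigenspace, and that sampling achieves the Shannon entropy in expectation.
Both entropies can exceed the best certificate by an unbounded factor.

We give a deterministic polynomial-time algorithm whose certificate is at most
\emph{twice the best possible}, up to an arbitrarily small additive error, for
every kernel and every $k$. More strongly, the determinant it returns is, up to
the same error, at least the square of every $k\times k$ principal minor of
$L^{1/2}$. The proof bounds the softmax extension from below by a concave
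function and rounds that extension to exactly $k$ items without loss. Unless
$\mathrm P=\mathrm{NP}$, the factor two cannot be replaced by a constant
arbitrarily close to one.

We also make the min-entropy bound constructive up to an additive
$2\sum_i\min(\ell_i,1-\ell_i)$, where the $\ell_i$ are the leverage scores of
the leading eigenspace. For rank-$k$ kernels, this replaces the exponent $k$ in
the known approximation ratio $e^k$ by a quantity that vanishes as the
eigenspace localizes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A determinantal point process with kernel $L\succeq0$ weights a subset
$S\subseteq[n]$ by the principal minor $\det(L_S)$, and so favors subsets whose
items are diverse \citep{kulesza}. Its most likely subset of size $k$ solves
\[
  \OPT_k(L):=\max_{|S|=k}\log\det(L_S).
\]
This NP-hard problem is also called maximum-entropy sampling. If
$\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $L$, then
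$\OPT_k(L)\le U_k:=\sum_{i\le k}\log\lambda_i$ \citep{ko}. Every subset
therefore comes with a computable bound $\Delta(S)$ on its suboptimality, and
the smallest such certificate is the integrality gap $g_k(L)$:
\[
  \Delta(S):=U_k-\log\det(L_S),\qquad
  g_k(L):=\min_{|S|=k}\Delta(S)=U_k-\OPT_k(L).
\]

Xu \citep{xu} studied these quantities through the projection DPP
$p_U(S)=\det(U_S)^2$, where the columns of $U$ are the $k$ leading
eigenvectors. The main theorem of \citep{xu} is the pointwise bound
\begin{equation}
  \Delta(S)\le-\log p_U(S).
  \label{eq:xu}
\end{equation}
It gives $g_k(L)\le H_\infty(p_U)$, with equality when $L$ has rank $k$, and it
gives $\E\,\Delta(S)\le H(p_U)$ for a sample $S\sim p_U$. Here $H_\infty$ is
min-entropy and $H$ is Shannon entropy.

Two losses separate the sampling guarantee from $g_k(L)$. The distribution
$p_U$ ignores the rest of the spectrum, and a typical sample can be far less
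likely than the mode. This raises two questions.
\begin{enumerate}[leftmargin=1.7em,itemsep=2pt]
  \item Can one efficiently find a subset whose certificate is within a
        constant factor of $g_k(L)$ itself?
  \item How closely can an algorithm approach the existential bound
        $H_\infty(p_U)$?
\end{enumerate}

Our answer to the first question uses the whole spectrum. The central result is
a deterministic algorithm that returns a set $S$ of size $k$ with
\begin{equation}
  \log\det(L_S)+\eps\ \ge\ 2\,\OPT_k(L^{1/2})\ \ge\ U_k-2g_k(L).
  \label{eq:preview}
\end{equation}
Table~\ref{tab:compare} compares this with earlier guarantees.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Bound on $\Delta(S)$ & Type\\
\midrule
Projection-DPP sampling \citep{xu} & $H(p_U)$ & in expectation\\
Convex relaxation \citep{nikolov,lixie}
  & $g_k(L)+\log\binom nk-k\log\frac nk$ & deterministic\\
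Consequence of \citep{chenliu} (Section~\ref{sec:related})
  & $H_2(p_U)$ & randomized\\
\midrule
Theorem~\ref{thm:main} & $2g_k(L)$ & deterministic\\
Theorem~\ref{thm:additive}
  & $H_\infty(p_U)+2\sum_i\min(\ell_i,1-\ell_i)$ & deterministic\\
\bottomrule
\end{tabular}
\caption{\textbf{Polynomial-time guarantees.} Arbitrarily small additive errors
are omitted, and $H_2$ is collision entropy. None of the first three bounds is
$O(g_k(L))$; see Example~\ref{ex:tail}.}
\label{tab:compare}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
  \item \textbf{A concave minorant.} Splitting the spectrum at any threshold
    bounds the nonconcave softmax extension from below by a sum of two concave
    functions. At the vertices of the cube, the loss is controlled by $L^{1/2}$.
  \item \textbf{Lossless rounding to a prescribed size.} The softmax extension
    can be rounded without decreasing it while the determinant-weighted mean
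    size is held fixed.
  \item \textbf{A factor-two certificate.} These tools give \eqref{eq:preview}.
    For the returned set, the a posteriori error bound also improves from
    $\Delta(S)$ to $(\Delta(S)+\eps)/2$.
  \item \textbf{A constructive min-entropy bound.} A second algorithm, nearly
    linear in $n$ at fixed $k$, approaches $H_\infty(p_U)$ with an error that
    depends only on how far the leverage scores are from $\{0,1\}$.
\end{enumerate}

\paragraph{Scope.}
The paper is theoretical and reports no experiments. Its guarantees depend on
the instance. They improve on the known additive bounds when the integrality
gap is small or the eigenspace is localized, and we claim no improvement of the
worst-case additive error as a function of $n$ and $k$ alone.

\section{Reader's Guide and Notation}\label{sec:notation}

Sections~\ref{sec:minorant} and~\ref{sec:rounding} build the two tools for
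\eqref{eq:preview}, and Section~\ref{sec:main} combines them. The min-entropy
result in Section~\ref{sec:minentropy} can be read independently.

\subsection*{Sets and matrices}
Throughout, $1\le k<n$ and $\lambda_k>0$. For a symmetric $n\times n$ matrix,
$M_S$ is the principal submatrix on $S$. For a matrix with orthonormal columns,
$U_S$ is the submatrix of rows in $S$. The empty determinant equals one. We
write $\one_S$ for the indicator vector of $S$, $X=\diag(x)$, and
$z^S=\prod_{i\in S}z_i$. Logarithms are natural.

For $M\succ0$, let $M_+$ and $M_-$ have the same eigenvectors as $M$, with each
eigenvalue $\lambda$ replaced by $\max(\lambda,1)$ and $\min(\lambda,1)$,
respectively. These matrices commute and satisfy
\begin{equation}
  M_+\succeq I\succeq M_-\succ0,\qquad M_+M_-=M,\qquad M_++M_-=M+I.
  \label{eq:split}
\end{equation}
We use Fischer's inequality: $\det(M_{S\cup T})\le\det(M_S)\det(M_T)$ for
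$M\succeq0$ and disjoint $S,T$.

\subsection*{Quantities attached to the leading eigenspace}
Fix an orthonormal matrix $U\in\R^{n\times k}$ of leading eigenvectors,
breaking ties arbitrarily. Its leverage scores are $\ell_i=(UU\T)_{ii}$. We set
$p_U(S)=0$ when $|S|\ne k$.
\begin{center}\small
\begin{tabular}{ll}
\toprule
Quantity & Formula\\
\midrule
Shannon entropy & $H(p_U)=-\sum_Sp_U(S)\log p_U(S)$\\
Collision entropy & $H_2(p_U)=-\log\sum_Sp_U(S)^2$\\
Min-entropy & $H_\infty(p_U)=-\log\max_Sp_U(S)$\\
Delocalization & $w(U)=\sum_i\min(\ell_i,1-\ell_i)$\\
\bottomrule
\end{tabular}
\end{center}
One has $H_\infty\le H_2\le\min(H,2H_\infty)$ and $w(U)\le\min(k,n-k)$. The
delocalization is zero exactly when the eigenspace is spanned by coordinate
vectors.

\section{Related Work}\label{sec:related}

\paragraph{Approximation algorithms.}
Nikolov \citep{nikolov} rounded a convex relaxation with additive error
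$\log(k^k/k!)\le k$. Li and Xie \citep{lixie} sharpened this to
$\log\binom nk-k\log(n/k)$, which is still of order $k$ when $n\ge2k$. Additive
error $O(k)$ is now known under matroid constraints as well \citep{bansal}, and
error $ck$ is NP-hard for some $c>0$ \citep{civril,disumma}. These error terms
do not shrink when the spectral bound is nearly tight. We know of no earlier
constant-factor approximation of $g_k(L)$ for general kernels.

\paragraph{Entropy guarantees.}
Xu's sampling bound can be strengthened using recent work on counting. Chen and
Liu \citep[Corollary C.13]{chenliu} give a fully polynomial randomized
approximation scheme for $\sum_S\det(A_S)\det(B_S)$ with $A,B\succeq0$.
Applying the method of conditional expectations to
$\E_{S\sim p_U}\,p_U(S)=e^{-H_2(p_U)}$ then gives a randomized algorithm with
$\Delta(S)\le H_2(p_U)+\eps$. For kernels of rank exactly $k$, a randomized
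factor two is therefore a consequence of their work. For general kernels this
argument gives no bounded factor. It also does not give the error term of
Theorem~\ref{thm:additive}; see Section~\ref{sec:separation}.

\paragraph{The softmax extension.}
Gillenwater, Kulesza, and Taskar \citep{gillenwater} used
$\log\det(I+X(M-I))$ for DPP inference. The same function underlies the NLP-Id
bound for maximum-entropy sampling. It is concave when $M\preceq I$
\citep{aflw} and when $M\succeq I$ \citep{afllp}, but in general not in between
\citep{afllp}. Our minorant treats the intermediate range by combining the two
concave cases. Our rounding moves two coordinates at a time, as in the pipage
rounding of Ageev and Sviridenko \citep{pipage}, but it follows a curve on which
$\sum_ix_i$ need not be constant.

\paragraph{Design weights and complementation.}
The second algorithm follows Nikolov's plan of computing D-optimal design
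weights and sampling from them. We compute the weights by adapting the averaged
fixed-point iteration of Cohen, Cousins, Lee, and Yang \citep{ccly}. Combining a
bound with its complementary version is a standard device in maximum-entropy
sampling; see \citep{shen}. Here the primal and complementary designs are placed
on different parts of the ground set.

\section{Extension, Minorant, and Benchmark}\label{sec:minorant}

\subsection{The softmax extension and its mean size}

For $x\in[0,1]^n$, let $\pi_x(R)=\prod_{i\in R}x_i\prod_{i\notin R}(1-x_i)$.

\begin{definition}[Extension and mean size]
For $M\succ0$ and $x\in[0,1]^n$, define
\begin{align}
  G_M(x)&:=\det\bigl(I+X(M-I)\bigr)=\sum_{R\subseteq[n]}\pi_x(R)\det(M_R),
  \label{eq:G}\\
  m_M(x)&:=\frac1{G_M(x)}\sum_{R\subseteq[n]}|R|\,\pi_x(R)\det(M_R)
        =\frac{d}{ds}\log G_{e^sM}(x)\Big|_{s=0}.
  \label{eq:m}
\end{align}
\end{definition}

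The expansion in \eqref{eq:G} follows from linearity of the determinant in each
row. It shows that $G_M$ is positive, affine in each coordinate, and monotone in
$M$, and that $G_M(\one_S)=\det(M_S)$. Differentiating the determinant gives the
computable form $m_M(x)=\tr[(I+X(M-I))^{-1}XM]$.

\subsection{Splitting the spectrum}

\begin{proposition}[Product minorant]\label{prop:minorant}
Let $M\succ0$. The functions $\log G_{M_+}$ and $\log G_{M_-}$ are concave on
$[0,1]^n$, and
\begin{equation}
  \boxed{\quad G_M(x)\ge G_{M_+}(x)\,G_{M_-}(x)\quad}
  \label{eq:minorant}
\end{equation}
on that cube. For every $T\subseteq[n]$,
\begin{equation}
  G_{M_+}(\one_T)\,G_{M_-}(\one_T)\ge\det\bigl((M^{1/2})_T\bigr)^2.
  \label{eq:vertex}
\end{equation}
\end{proposition}

\begin{proof}
Put $A=(M_+-I)^{1/2}$ and $B=(I-M_-)^{1/2}$. By \eqref{eq:split},
$M-I=A^2-B^2$.
\begin{enumerate}[leftmargin=2.1em,itemsep=4pt]
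  \item \emph{Concavity.} Sylvester's identity $\det(I+YZ)=\det(I+ZY)$ gives
  $G_{M_+}(x)=\det P$ and $G_{M_-}(x)=\det Q$, where
  \[
    P=I+AXA\succeq I,\qquad Q=I-BXB\succeq M_-\succ0.
  \]
  Both matrices are affine in $x$, and $\log\det$ is concave.

  \item \emph{The minorant.} Write $M-I=[A\ \ B]\,[A\ \ {-B}]\T$. Sylvester's
  identity and a Schur complement give
  \[
    G_M(x)=\det\begin{pmatrix}P&AXB\\-BXA&Q\end{pmatrix}
    =\det P\,\det\bigl(Q+(AXB)\T P^{-1}(AXB)\bigr)\ge\det P\,\det Q.
  \]

  \item \emph{The vertices.} Let $Y$ and $Z$ consist of the rows in $T$ of
  $M_+^{1/2}$ and $M_-^{1/2}$. The Cauchy--Binet formula and the Cauchy--Schwarz
  inequality give $\det(YY\T)\det(ZZ\T)\ge\det(YZ\T)^2$. This is
  \eqref{eq:vertex}, because $YZ\T=(M^{1/2})_T$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The square-root benchmark}

Write $\beta(L):=2\,\OPT_k(L^{1/2})$.

\begin{lemma}[The benchmark loses at most twice the gap]\label{lem:beta}
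For $L\succeq0$ with $\lambda_k>0$, we have $U_k-2g_k(L)\le\beta(L)\le U_k$.
\end{lemma}

\begin{proof}
Let $L=W\diag(\lambda)W\T$ with $W$ orthogonal, and fix $T$ with $|T|=k$. For
$|R|=k$ put $q_R=\det(W_{T,R})^2$. These numbers sum to one, and
$\lambda^R\le e^{U_k}$. By Cauchy--Binet,
\[
  \det(L_T)=\sum_Rq_R\lambda^R
  \le e^{U_k/2}\sum_Rq_R\sqrt{\lambda^R}
  =e^{U_k/2}\det\bigl((L^{1/2})_T\bigr)\le e^{U_k}.
\]
Maximizing over $T$ gives $\OPT_k(L)\le(U_k+\beta(L))/2\le U_k$.
\end{proof}

For $L\succ0$ and a scale $t>0$, define
\[
  \Phi_t(x):=\log G_{(tL)_+}(x)+\log G_{(tL)_-}(x)-k\log t.
\]
Proposition~\ref{prop:minorant} with $M=tL$ shows that $\Phi_t$ is concave and
that
\begin{equation}
  \Phi_t(x)\le\log G_{tL}(x)-k\log t,
  \qquad
  \max_{x\in[0,1]^n}\Phi_t(x)\ge\beta(L).
  \label{eq:Phi}
\end{equation}
The second inequality holds at \emph{every} scale. We are therefore free to use
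$t$ to control the size of the selected set.

\section{Rounding at Constant Mean Size}\label{sec:rounding}

Since $G_M$ is affine in each coordinate, it is easy to move to a vertex without
decreasing it. That vertex may have the wrong size. The next theorem shows that
holding $m_M$ fixed costs nothing.

\begin{theorem}[Lossless rounding]\label{thm:round}
Let $M\succ0$ and $x\in[0,1]^n$ satisfy $|m_M(x)-k|<1$. There is a set $S$ with
$|S|=k$ and
\[
  \det(M_S)\ge\bigl(1-|m_M(x)-k|\bigr)\,G_M(x).
\]
For rational $M$ and $x$, it can be found in deterministic polynomial time.
\end{theorem}

\begin{proof}
Write $G=G_M$, $m=m_M$, and $m_0=m(x)$.
\begin{enumerate}[leftmargin=2.1em,itemsep=5pt]
  \item \emph{Expand around a point.} Fix $z\in[0,1]^n$, and put $Z=\diag(z)$,
  \[
    W=\bigl(I+Z(M-I)\bigr)^{-1},\qquad F=(M-I)W=W\T(M-I).
  \]
  Then $F$ is symmetric and $G(z+y)=G(z)\det(I+\diag(y)F)$. Let a dot denote the
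  derivative at $s=0$ when $M$ is replaced by $e^sM$. Since $I-FZ=W\T$,
  \[
    \dot F=MW-FZMW=W\T MW\succ0.
  \]
  Suppose $y$ is supported on two coordinates, labeled $1$ and $2$. Let $N$ be
  the corresponding $2\times2$ principal submatrix of $F$, so that
  $\dot N\succ0$. Then $G(z+y)=G(z)D(y)$, and \eqref{eq:m} gives
  $m(z+y)=m(z)+\dot D(y)/D(y)$, where
  \begin{align*}
    D(y)&=1+N_{11}y_1+N_{22}y_2+(\det N)\,y_1y_2,\\
    \dot D(y)&=\dot N_{11}y_1+\dot N_{22}y_2+c\,y_1y_2,
    \qquad c=N_{11}\dot N_{22}+N_{22}\dot N_{11}-2N_{12}\dot N_{12}.
  \end{align*}
  In particular, $\partial_im(z)=\dot F_{ii}>0$ for every $i$.

  \item \emph{Reach the boundary of a square.} Suppose coordinates $1$ and $2$
  of $x$ are fractional. Let them range over $[0,1]^2$ with the others fixed.
  The level set $\{m=m_0\}$ in this square is nonempty and compact. Among the
  maximizers of $G$ on it, let $z$ have the largest first coordinate. We claim
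  that $z$ lies on the boundary of the square.

  Suppose not. Near $z$, the level set is the curve $\dot D(y)=0$, that is,
  \[
    y_2=-\frac{\dot N_{11}y_1}{\dot N_{22}+cy_1}.
  \]
  On this curve $y_1y_2<0$ for small $y_1\ne0$. The derivative of $D$ along the
  curve vanishes at $y=0$, so
  $\nu:=N_{11}/\dot N_{11}=N_{22}/\dot N_{22}$. Thus $N-\nu\dot N$ has zero
  diagonal, and
  \[
    \det N-\nu c+\nu^2\det\dot N=\det(N-\nu\dot N)=-(N_{12}-\nu\dot N_{12})^2.
  \]
  Along the curve we conclude that
  \[
    D(y)=D(y)-\nu\dot D(y)
    =1-y_1y_2\bigl[(N_{12}-\nu\dot N_{12})^2+\nu^2\det\dot N\bigr]\ge1.
  \]
  A small $y_1>0$ gives a maximizer with a larger first coordinate, which is a
  contradiction.

  \item \emph{Iterate.} Since $\partial_im>0$, each edge of the square meets the
  level set at most once. That point is the zero of $(m-m_0)G$, which is affine
  along the edge. Move to the best of these at most four points. This keeps
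  $m=m_0$, does not decrease $G$, and makes a fractional coordinate integral.
  After at most $n-1$ moves we reach a point $x'$ with at most one fractional
  coordinate.

  If a move leaves one of its two coordinates fractional, use that coordinate
  again in the next move. Then all coordinates but one are always integral or
  equal to their input values. The remaining one solves a linear equation
  determined by the others and by $m_0$, so all numbers have polynomial length.

  \item \emph{Read off the set.} If $x'=\one_S$, then $|S|=m_0$ is an integer,
  hence equals $k$, and $\det(M_S)=G(x')\ge G(x)$. Otherwise the distribution
  $\pi_{x'}(R)\det(M_R)/G(x')$ is supported on two sets of consecutive sizes,
  and its mean size $m_0$ lies strictly between them. One of the two sets, $S$,
  has size $k$ and probability $1-|m_0-k|$. Hence
  \[
    \det(M_S)\ge\pi_{x'}(S)\det(M_S)=(1-|m_0-k|)\,G(x')\ge(1-|m_0-k|)\,G(x).
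    \qedhere
  \]
\end{enumerate}
\end{proof}

\section{Main Results: Factor-Two Certificates and Constructive Min-Entropy}
\label{sec:main}

\begin{theorem}[Factor-two certificate]\label{thm:main}
Let $L\succeq0$ be rational with $\lambda_k>0$, and let $\eps\in(0,1)$. A
deterministic algorithm, running in time polynomial in the input length and
$\log(1/\eps)$, finds a set $S$ with $|S|=k$ and
\begin{equation}
  \det(L_S)\ge e^{-\eps}\max_{|T|=k}\det\bigl((L^{1/2})_T\bigr)^2.
  \label{eq:main}
\end{equation}
In particular,
\begin{equation}
  \boxed{\quad g_k(L)\le\Delta(S)\le2g_k(L)+\eps.\quad}
  \label{eq:factor-two}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:beta}, it suffices to prove \eqref{eq:main}. By
Appendix~\ref{app:singular}, we may assume $L\succ0$. Both sides of
\eqref{eq:main} are homogeneous of degree $k$ in $L$, so we may also assume
$\kappa^{-1}I\preceq L\preceq I$ for a rational $\kappa$ of polynomial length.
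Write $\beta=\beta(L)$ and $m(t,x)=m_{tL}(x)$. Call a pair
$(t,x)\in[1,\kappa]\times[0,1]^n$ \emph{good} if $\Phi_t(x)\ge\beta-\eps/4$.
\begin{enumerate}[leftmargin=2.1em,itemsep=5pt]
  \item \emph{Find a good pair at any scale.} By \eqref{eq:Phi}, any maximizer
  of $\Phi_t$ to accuracy $\eps/4$ gives a good pair. The function $\Phi_t$ is
  concave, its partial derivatives are bounded by $2\kappa$ in absolute value
  (Lemma~\ref{lem:lipschitz}), and it can be evaluated to any precision in
  polynomial time. The ellipsoid method therefore finds such a rational point in
  time polynomial in the lengths of $L$ and $t$ and in $\log(\kappa/\eps)$
  \citep[Section 4.3]{gls}.

  \item \emph{Bracket the target size.} The pair $(1,0)$ has mean size $0$, and
  $\Phi_1(0)=0\ge U_k\ge\beta$. The pair $(\kappa,\one)$ has mean size $n$, and
  $\kappa L\succeq I$ gives
  \[
    \Phi_\kappa(\one)=\log\det(\kappa L)-k\log\kappa\ge U_k\ge\beta.
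  \]
  Starting from these, maintain good pairs $(t^-,x^-)$ and $(t^+,x^+)$ with
  $t^-\le t^+$ and
  \[
    m(t^-,x^-)\le k\le m(t^+,x^+).
  \]
  Compute a good pair at the scale $(t^-+t^+)/2$. Let it replace the lower pair
  if its mean size is at most $k$, and the upper pair otherwise. After
  $O(\log(n\kappa/\eps))$ rounds, $t^+-t^-\le\eps/(8n)$. No monotonicity of the
  maximizers in $t$ is needed.

  \item \emph{Interpolate.} Let $(t,x)$ lie on the segment joining the two
  pairs. Lemma~\ref{lem:lipschitz} gives
  \[
    \Phi_t(x^\pm)\ge\Phi_{t^\pm}(x^\pm)-2n(t^+-t^-)\ge\beta-\eps/2,
  \]
  so $\Phi_t(x)\ge\beta-\eps/2$ by concavity. Parametrize the segment by
  $[0,1]$. By the same lemma, $m$ is $2n^2\kappa$-Lipschitz along it. A further
  $O(\log(n\kappa/\eps))$ bisection steps therefore find a point with
  $|m(t,x)-k|\le\eps/4$.

  \item \emph{Round.} Apply Theorem~\ref{thm:round} to $M=tL$ and this $x$. By
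  \eqref{eq:Phi}, the resulting set satisfies
  \[
    \log\det(L_S)\ge\log(1-\eps/4)+\log G_{tL}(x)-k\log t
    \ge\Phi_t(x)-\eps/2\ge\beta-\eps.\qedhere
  \]
\end{enumerate}
\end{proof}

\subsection{A worked two-item example}

\begin{example}[The fractional analysis is tight]\label{ex:two}
Let $k=1$ and $L=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$
with $0<\rho<1$. Then $g_1(L)=U_1=\log(1+\rho)$. At the scale
$t=(1-\rho^2)^{-1/2}$, the eigenvalues of $tL$ are $a$ and $1/a$, where
$a=t(1+\rho)$. With $u=(x_1+x_2)/2$,
\[
  G_{(tL)_+}(x)=1+(a-1)u,\qquad G_{(tL)_-}(x)=1-(1-1/a)u.
\]
The product is largest at $u=1/2$. The maximizer $x=(\frac12,\frac12)$ has mean
size one and gives equality in \eqref{eq:minorant}, with
\[
  \log G_{tL}(x)-\log t=\Phi_t(x)=\log\frac{1+\sqrt{1-\rho^2}}2=\beta(L).
\]
As $\rho\to1$, the fractional gap $U_1-\Phi_t(x)$ tends to $2\log2$ while
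$g_1(L)$ tends to $\log2$.
\end{example}

\subsection{From the approximation to a sharper certificate}

\begin{corollary}[Halved a posteriori certificate]\label{cor:half}
The set $S$ of Theorem~\ref{thm:main} satisfies
\[
  \OPT_k(L)-\log\det(L_S)\le\tfrac12\bigl(\Delta(S)+\eps\bigr)\le g_k(L)+\eps.
\]
\end{corollary}

\begin{proof}
The left side equals $\Delta(S)-g_k(L)$. Both inequalities are rearrangements
of $\Delta(S)\le2g_k(L)+\eps$.
\end{proof}

Some constant factor is unavoidable. Like the hardness proof in
\citep{disumma}, the following argument starts from independent sets in graphs
of bounded degree.

\begin{proposition}[No approximation scheme]\label{prop:hard}
There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no
polynomial-time algorithm always returns a size-$k$ set with
$\Delta(S)\le(1+c)g_k(L)+c$.
\end{proposition}

\begin{proof}
Let $A\ne0$ be the adjacency matrix of a graph of maximum degree three, and put
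$L=I+A/3$, so that $0\preceq L\preceq2I$. By trying every $k$, we may take $k$
to be the independence number. Then $\OPT_k(L)=0$ and $g_k(L)=U_k\le k\log2$.
Such an algorithm would return $S$ with
$\log\det(L_S)\ge-c(k\log2+1)\ge-2ck$.

Take a maximal matching inside $S$, with $s$ edges. Fischer's inequality gives
$\det(L_S)\le(8/9)^s$, so $s\le17ck$. The unmatched vertices of $S$ form an
independent set of size at least $(1-34c)k$. For small $c$ this is impossible
unless $\mathrm P=\mathrm{NP}$, because maximum independent set is APX-hard in
graphs of maximum degree three \citep{alimonti}.
\end{proof}

\subsection{Approaching the min-entropy}\label{sec:minentropy}

For rank-$k$ kernels, Theorem~\ref{thm:main} gives
$\Delta(S)\le2H_\infty(p_U)+\eps$. We now reduce the coefficient of $H_\infty$
to one, at an additive price set by the leverage scores.

\begin{theorem}[Constructive min-entropy bound]\label{thm:additive}
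Given $U\in\R^{n\times k}$ with $U\T U=I$ and $\eps\in(0,1)$, a deterministic
algorithm using $O(nk^3\eps^{-1}\log n)$ arithmetic operations finds a set $S$
with $|S|=k$ and
\begin{equation}
  \boxed{\quad-\log p_U(S)\le H_\infty(p_U)+2w(U)+\eps.\quad}
  \label{eq:additive}
\end{equation}
If $U$ spans a leading eigenspace of $L$, the same bound holds for $\Delta(S)$.
If moreover $L$ has rank $k$, then
$\log\det(L_S)\ge\OPT_k(L)-2w(U)-\eps$.
\end{theorem}

We treat low-leverage items through the eigenspace and high-leverage items
through its orthogonal complement. Put
\[
  J_0=\{i:\ell_i\le\tfrac12\},\qquad J_1=\{i:\ell_i>\tfrac12\},
\]
so that $|J_1|<2k$. Let $V^0=U$, and choose $V^1$ so that $[V^0\ V^1]$ is
orthogonal. Write $v_{s,i}\T$ for row $i$ of $V^s$. Complementary minors of an
orthogonal matrix agree up to sign, so
\[
  p_U(R)=\det(V^0_R)^2=\det(V^1_{[n]\setminus R})^2\quad(|R|=k),
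  \qquad
  w(U)=\sum_{s=0,1}\sum_{i\in J_s}\|v_{s,i}\|^2.
\]
For positive weights $\zeta\in\R^n$ and $s\in\{0,1\}$, define
\[
  A_s(\zeta)=\sum_{i\in J_s}\zeta_iv_{s,i}v_{s,i}\T
            +\sum_{i\notin J_s}v_{s,i}v_{s,i}\T,
  \qquad
  B_s(\zeta)=\sum_{i\in J_s}\zeta_iv_{s,i}v_{s,i}\T
            +\sum_{i\notin J_s}\zeta_i^{-1}v_{s,i}v_{s,i}\T.
\]
For $i\in J_s$, let $c_i(\zeta)=v_{s,i}\T A_s(\zeta)^{-1}v_{s,i}$. We also use
$A_s$ and $c_i$ at nonnegative weights when they are defined. Finally,
Cauchy--Binet gives
\begin{equation}
  \Gamma(\zeta):=\sum_Rp_U(R)\,\zeta^{R\triangle J_1}
  =\zeta^{J_1}\det B_0(\zeta)=\zeta^{J_0}\det B_1(\zeta).
  \label{eq:Gamma}
\end{equation}

\begin{lemma}[Two-sided domination]\label{lem:dominate}
Let $\zeta\in(0,1]^n$ and $\delta\ge0$ satisfy $c_i(\zeta)\le1+\delta$ for all
$i$. Then every $T$ satisfies
\[
  \log p_U(T)\le\log\Gamma(\zeta)+(1+\delta)\|\zeta\|_1+\tfrac32\delta k.
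\]
\end{lemma}

\begin{proof}
Assume $p_U(T)>0$, and put $T_0=T\cap J_0$ and $T_1=J_1\setminus T$. Omitting
the argument $\zeta$, let
\[
  C_s=V^s_{T_s}A_s^{-1}(V^s_{T_s})\T,\qquad
  N_s=V^s_{T_s}B_s^{-1}(V^s_{T_s})\T.
\]
The rows of $V^s_{T_s}$ are independent because $p_U(T)>0$, so $C_s\succ0$.
\begin{enumerate}[leftmargin=2.1em,itemsep=5pt]
  \item \emph{Bound $p_U(T)$ in two ways.} Let $K=UA_0^{-1}U\T$. By Fischer's
  inequality,
  \[
    p_U(T)=\det A_0\,\det(K_T)\le\det C_0\cdot\det A_0\,\det(K_{T\cap J_1}).
  \]
  The product $\det A_0\det(K_{T\cap J_1})$ is the coefficient of
  $y^{T\cap J_1}$ in $\det(A_0+U\T\diag(y)U)$. By Cauchy--Binet it equals
  $\sum_{R\supseteq T\cap J_1}p_U(R)\zeta^{R\cap J_0}$. Every $R$ in this sum
  has $J_1\setminus R\subseteq T_1$, so the sum is at most
  $\Gamma(\zeta+\one_{T_1})$. By \eqref{eq:Gamma}, the latter equals
  $\Gamma(\zeta)\det(I+N_1)$. This proves the first of the two inequalities
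  \begin{equation}
    p_U(T)\le\Gamma(\zeta)\det C_0\,\det(I+N_1),\qquad
    p_U(T)\le\Gamma(\zeta)\det C_1\,\det(I+N_0).
    \label{eq:two-ways}
  \end{equation}
  The second follows by exchanging the indices $0$ and $1$ and replacing $T$ and
  $R$ by their complements.

  \item \emph{Regroup the factors.} Multiply the inequalities in
  \eqref{eq:two-ways} and pair $C_s$ with $N_s$. Lemma~\ref{lem:matrix} gives
  \begin{equation}
    2\log\frac{p_U(T)}{\Gamma(\zeta)}
    \le\sum_{s=0,1}\bigl[\tr(C_s-I)+\tr(C_s^{-1}N_s)\bigr].
    \label{eq:regroup}
  \end{equation}

  \item \emph{Bound the traces.} The diagonal entries of $C_s$ are among the
  $c_i$. Hence $\sum_s\tr(C_s-I)\le\delta(|T_0|+|T_1|)\le3\delta k$. Next let
  $\Pi_s$ be the orthogonal projector onto the row space of
  $V^s_{T_s}A_s^{-1/2}$. Then
  \begin{align*}
    \tr(C_s^{-1}N_s)&=\tr\bigl(\Pi_sA_s^{1/2}B_s^{-1}A_s^{1/2}\bigr)
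      \le\tr(A_sB_s^{-1})\\
    &=\sum_{i\in J_s}\zeta_i\,v_{s,i}\T B_s^{-1}v_{s,i}
      +\sum_{i\notin J_s}v_{s,i}\T B_s^{-1}v_{s,i}.
  \end{align*}
  A term of the first sum is at most $(1+\delta)\zeta_i$, because
  $B_s\succeq A_s$. A term of the second is at most $\zeta_i$, because
  $B_s\succeq\zeta_i^{-1}v_{s,i}v_{s,i}\T$. Thus
  $\tr(C_s^{-1}N_s)\le(1+\delta)\|\zeta\|_1$, and \eqref{eq:regroup} gives the
  claim.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Write $w=w(U)$ and $\tau=\lceil10k\eps^{-1}\log n\rceil$.
\begin{enumerate}[leftmargin=2.1em,itemsep=5pt]
  \item \emph{Iterate the weights.} Start from $\zeta^{(0)}_i=1/n$ and set
  \begin{equation}
    \zeta_i^{(r+1)}=\zeta_i^{(r)}\,c_i(\zeta^{(r)}).
    \label{eq:iteration}
  \end{equation}
  A weight in $J_s$ becomes zero only if $v_{s,i}=0$, so each $A_s$ stays
  positive definite. Since $A_s\succeq\zeta_iv_{s,i}v_{s,i}\T$ for $i\in J_s$,
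  all weights stay at most one. Hence $A_s(\zeta^{(r)})\preceq I$, and
  \[
    \sum_{i\in J_s}\zeta_i^{(r+1)}
    =\tr\bigl(I-A_s(\zeta^{(r)})^{-1}A_s(0)\bigr)
    \le\tr\bigl(I-A_s(0)\bigr)=\sum_{i\in J_s}\|v_{s,i}\|^2.
  \]
  The average $\zeta=\frac1\tau\sum_{r=0}^{\tau-1}\zeta^{(r)}$ therefore lies in
  $(0,1]^n$ and has $\|\zeta\|_1\le w+1/\tau$.

  \item \emph{Verify the hypothesis of Lemma~\ref{lem:dominate}.} Let
  $i\in J_s$. If $v_{s,i}=0$, then $c_i=0$. Otherwise
  $1/c_i(\zeta)=\min\{y\T A_s(\zeta)y:v_{s,i}\T y=1\}$ is positive and concave,
  so $\log c_i$ is convex. By Jensen's inequality and telescoping,
  \[
    \log c_i(\zeta)\le\frac1\tau\log\frac{\zeta_i^{(\tau)}}{\zeta_i^{(0)}}
    \le\frac{\log n}\tau\le\frac\eps{10k}.
  \]
  The lemma applies with $\delta=\eps/(5k)$.

  \item \emph{Round.} Form a random set $R$ from $J_1$ by flipping the
  membership of each $i$ independently with probability
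  $\zeta_i/(1+\zeta_i)$. Then
  \[
    \E\,p_U(R)=\frac{\Gamma(\zeta)}{\prod_i(1+\zeta_i)}
    \ge\Gamma(\zeta)\,e^{-\|\zeta\|_1}.
  \]
  The method of conditional expectations finds $S$ with
  $p_U(S)\ge\E\,p_U(R)>0$, and so $|S|=k$. Apply Lemma~\ref{lem:dominate} to a
  mode $T$ of $p_U$. Since $w\le k$,
  \[
    -\log p_U(S)-H_\infty(p_U)
    \le(2+\delta)\Bigl(w+\frac1\tau\Bigr)+\frac32\delta k
    \le2w+\frac52\delta k+\frac3\tau\le2w+\eps.
  \]
\end{enumerate}
The operation count is verified in Section~\ref{sec:cost}. The statements about
$L$ follow from \eqref{eq:xu}, which is an equality when $L$ has rank $k$
\citep[Theorem 1]{xu}.
\end{proof}

\subsection{Why the earlier bounds are insufficient}\label{sec:separation}

The following instances are easy to solve. Their purpose is to separate the
guarantees in Table~\ref{tab:compare}.

\begin{example}[A small gap with large entropies]\label{ex:tail}
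Let $\Pi$ be the direct sum of $k$ copies of the $d\times d$ matrix
$\one\one\T/d$, where $d\ge2$, and let $L=I_k\oplus(1+1/k)\Pi$. The first $k$
items have determinant one, so $g_k(L)\le U_k\le1$. Theorem~\ref{thm:main} gives
$\Delta(S)\le2+\eps$. In contrast, $p_U$ is uniform on $d^k$ sets, each with
certificate $k\log d$, and $H=H_2=H_\infty=k\log d$. The additive term of
\citep{lixie} is of order $k$.
\end{example}

\begin{example}[A mostly localized eigenspace]
Let $k\ge2$ and $L=UU\T$, where the columns of $U$ have disjoint supports. Take
$k-r$ of them to be coordinate vectors, with $r\ge1$. Each other column has
squared mass $1/k$ on one row and spreads the rest evenly over $k^2$ rows. Then
\[
  w(U)=r,\qquad g_k(L)=H_\infty(p_U)=r\log k,\qquad H_2(p_U)\ge r\log(k^2/2).
\]
Theorem~\ref{thm:additive} bounds the suboptimality by $2r+\eps$. The bounds
through $H$ or $H_2$ allow suboptimality at least $r\log(k/2)$, and the bound of
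\citep{lixie} is of order $k$. Both are of larger order whenever $k\to\infty$
and $r=o(k)$.
\end{example}

\section{The Certified Selection Pipeline}\label{sec:pipeline}

All of the guarantees survive when a set is replaced by one with a larger
determinant, so the methods can be combined.

\begin{algorithm}[H]
\caption{Selection with a factor-two certificate}
\label{alg:pipeline}
\begin{algorithmic}[1]
\Require Kernel $L\succeq0$; size $k$; accuracy $\eps$.
\State Bisect on $t$, maximizing $\Phi_t$ at each scale, and interpolate to mean
       size $k\pm\eps/4$.
\State Round by Theorem~\ref{thm:round} to obtain $S_1$.
\State Average the iterates \eqref{eq:iteration} and round by conditional
       expectations to obtain $S_2$.
\State Draw $S_3\sim p_U$, as in \citep{xu}.
\State \Return the set $S\in\{S_1,S_2,S_3\}$ of largest determinant and the
       error bound $(\Delta(S)+\eps)/2$.
\end{algorithmic}
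\end{algorithm}

A singular kernel is perturbed as in Appendix~\ref{app:singular} for the first
two lines. The output retains the sampling guarantees of \citep{xu}, and on
every run it satisfies
\[
  \Delta(S)\le\min\bigl\{2g_k(L),\ H_\infty(p_U)+2w(U)\bigr\}+\eps.
\]

\subsection{End-to-end cost}\label{sec:cost}

Computing $S_1$ takes $O(\log(n\kappa/\eps))$ concave maximizations and
$O(n+\log(n\kappa/\eps))$ further evaluations of $G$ and $m$.

For $S_2$, one step of \eqref{eq:iteration} costs $O(nk^2)$ on $J_0$. On $J_1$,
the basis $V^1$ is never formed. With $Q=I-U_{J_1}U_{J_1}\T$ and
$Z=\diag(\zeta_i:i\in J_1)$,
\[
  V^1_{J_1}A_1^{-1}(V^1_{J_1})\T=Q\bigl(I-(I-Z)Q\bigr)^{-1},
\]
and these matrices have order less than $2k$. The $\tau$ steps therefore cost
$O(nk^3\eps^{-1}\log n)$.

During the rounding, let $R$ be the set of items already included, let $F$ be
the set of undecided items, and let $z_i$ be the odds of including $i\in F$. The
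conditional expectation of $p_U$ is
\[
  \prod_{i\in F}(1+z_i)^{-1}\cdot
  \det\begin{pmatrix}\Sigma&U_R\T\\-U_R&0\end{pmatrix},
  \qquad \Sigma=\sum_{i\in F}z_iv_{0,i}v_{0,i}\T,
\]
because this determinant is the coefficient of $y^{|R|}$ in
$\det(\Sigma+yU_R\T U_R)$. Its order is at most $2k+1$, and $\Sigma$ changes by
a rank-one matrix at each decision. The $n$ decisions cost $O(nk^3)$ in total.

\section{Discussion and Limitations}

\paragraph{The best factor is not determined.}
Unless $\mathrm P=\mathrm{NP}$, it lies between the constant of
Proposition~\ref{prop:hard} and two. Example~\ref{ex:two} shows that a better
factor requires either a different fractional point or a proof that rounding
gains value.

\paragraph{The additive bound is relative to min-entropy.}
Theorem~\ref{thm:additive} approximates the MAP value within $2w(U)+\eps$ when
$L$ has rank $k$. We have not proved an $O(w(U))$ additive approximation for
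kernels of higher rank.

\paragraph{The factor-two algorithm uses the full kernel.}
It evaluates spectral functions of an $n\times n$ matrix and is not matrix-free.
Some information beyond $U$ is necessary: in Example~\ref{ex:tail}, the kernels
$L$ and $0\oplus\Pi$ have the same leading eigenspace, but for large $d$ no set
satisfies \eqref{eq:factor-two} for both.

\section{Conclusion}

The smallest spectral certificate for determinantal MAP selection can be
approximated within a factor of two, deterministically and for every kernel.
Whenever the eigenvalue bound is nearly tight, a nearly optimal subset can
therefore be found efficiently, even if the leading eigenspace is diffuse. When
that eigenspace is localized, its min-entropy bound can be reached up to an
error determined by the leverage scores alone.

\appendix
\section{Additional Proof Details}

\subsection{Lipschitz estimates}

\begin{lemma}\label{lem:lipschitz}
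Let $\kappa^{-1}I\preceq L\preceq I$, $t,t'\in[1,\kappa]$, and $x\in[0,1]^n$.
Then
\begin{gather*}
  |\partial_{x_i}\Phi_t(x)|\le2\kappa,\qquad
  |\Phi_t(x)-\Phi_{t'}(x)|\le2n|t-t'|,\\
  |\partial_{x_i}m_{tL}(x)|\le n\kappa,\qquad
  |\partial_tm_{tL}(x)|\le n^2.
\end{gather*}
\end{lemma}

\begin{proof}
Let $M$ be one of $tL$, $(tL)_+$, and $(tL)_-$. Its spectrum lies in
$[1/\kappa,\kappa]$, and so does each Schur complement
$\det(M_{R\cup\{i\}})/\det(M_R)$ with $i\notin R$. By \eqref{eq:G}, as a
function of $x_i$, $G_M$ is proportional to $1-x_i+\sigma x_i$ for some
$\sigma\in[1/\kappa,\kappa]$. Thus $|\partial_{x_i}\log G_M|\le\kappa$, which
gives the first bound.

Suppose $t'=ct$ with $c\ge1$. Then
$(tL)_\pm\preceq(t'L)_\pm\preceq c\,(tL)_\pm$. Each of the two terms $\log G$ in
$\Phi_t$ increases by an amount in $[0,n\log c]$, and the last term decreases by
$k\log c$. Since $\log c\le t'-t$, the second bound follows.

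Conditioning on whether $i\in R$ writes $m_{tL}$ as a convex combination of two
numbers in $[0,n]$ that do not depend on $x_i$. The weight is
$\sigma x_i/(1-x_i+\sigma x_i)$, whose derivative lies in $[0,\kappa]$. This
gives the third bound. Finally, $t\,\partial_tm_{tL}$ is the variance of $|R|$
under the weights in \eqref{eq:m}, and so is at most $n^2$.
\end{proof}

\subsection{Singular kernels}\label{app:singular}

Let $L\succeq0$ be rational with $\lambda_k>0$. The $k\times k$ principal minors
of $L^{1/2}$ sum to at least $\lambda_k^{k/2}$, so
$e^{\beta(L)}\ge\lambda_k^k4^{-n}$. Choose a rational $\eta\in(0,\lambda_1]$
with
\[
  k\eta(2\lambda_1)^{k-1}\le\tfrac\eps4\,\lambda_k^k4^{-n}.
\]
The logarithms of the nonzero eigenvalues of $L$ are polynomially bounded in its
length, so $\eta$ can be taken of polynomial length. Put $L'=L+\eta I\succ0$.
Then $(L')^{1/2}\succeq L^{1/2}$, so $\beta(L')\ge\beta(L)$. Run the algorithm
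on $L'$ with accuracy $\eps/4$. Expanding in the eigenvalues of $L_S$, its
output satisfies
\[
  \det(L_S)\ge\det(L'_S)-k\eta(2\lambda_1)^{k-1}
  \ge\bigl(e^{-\eps/4}-\eps/4\bigr)e^{\beta(L)}\ge e^{\beta(L)-\eps}.
\]

\subsection{A determinant--trace inequality}

\begin{lemma}\label{lem:matrix}
If $C\succ0$ and $N\succeq0$, then
$\log\det C+\log\det(I+N)\le\tr(C-I)+\tr(C^{-1}N)$.
\end{lemma}

\begin{proof}
Bounding the concave function $\log\det$ by its tangent at $C_+$ gives
\[
  \log\det(I+N)\le\log\det C_++\tr(C_+^{-1}-I)+\tr(C_+^{-1}N).
\]
The last term is at most $\tr(C^{-1}N)$. It remains to show that
$\log\det C+\log\det C_++\tr(C_+^{-1}-I)\le\tr(C-I)$, which can be checked one
eigenvalue $c$ of $C$ at a time. For $c\le1$ it reads $\log c\le c-1$. For $c>1$
it reads $2\log c\le c-1/c$. This holds at $c=1$, and the difference of the two
sides has derivative $(1-1/c)^2\ge0$.
\end{proof}

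\end{document}
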